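# Caching with Causal Consistency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Caches in large distributed systems are often allowed to lag behind the data, subject to two rules: a write must be visible once its grace period expires, and it must never be visible without the writes on which it depends. Refreshing one item can then invalidate many others, so the cache has to choose versions as well as items. We add both rules to the read-write caching problem of Dasgupta, Kumar, and Sarlós, who left weak consistency and expirations open. In our model items have unit size, dependencies are part of the input, and each write depends on the previous write to the same item.

Let $k$ be the cache size and $\rho$ the ratio of the largest read cost to the smallest. We turn any $\alpha$-competitive classical caching algorithm into a randomized $(\alpha+O(\log k\rho))$-competitive algorithm for this problem, with polynomial overhead in time. For $\rho$ polynomial in $k$, the randomized competitive ratio is therefore $\Theta(\log k)$, as for paging. A deterministic transformation gives $\alpha+O(\log^2 k\rho)$. Offline, consistency costs at most a factor $O(\log k\rho)$ more than meeting the same deadlines item by item, and this is tight for unit costs. We also prove polynomial lower bounds for two variants in which our assumptions on dependencies are relaxed.

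## 1. INTRODUCTION

The classical theory of caching asks which items should occupy a small, fast memory. When items change, keeping one has a price of its own, since the copy must be maintained. Dasgupta, Kumar, and Sarlós [13] captured this trade-off by charging for read misses and for write hits. They showed that any classical algorithm can be adapted to it at an additive loss in the competitive ratio.

In their model every write reaches the cache at once. They pointed out that deployed systems rely on weaker consistency and on expiration policies, and asked whether these can be brought into the same framework. The difficulty is that delayed writes interact, as three examples show.

(i) In a social network, a reply may be shown late, but not before the post that it answers.

(ii) A user removes someone from the access list of an album and then adds a photo. A cache may serve the old album, but not the new album together with the old list.

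(iii) In a database such as PNUTS [11], one read accepts any version of a record, while another insists on a given version or a later one. The cache thus learns of a deadline only when it arrives.

The requirement in (i) and (ii) is *causal consistency* [1, 22]. Combined with (iii), it creates a dilemma on every refresh. An old version will soon expire again. A new version lasts longer, but its dependencies may invalidate other cached items, whose refreshes pose the same question. Items can no longer be treated one at a time, and the obvious policies have competitive ratio $\Omega(k)$ or worse even when all items fit in the cache.

**Our contributions.** We formulate the *causal caching* problem. A write may update several items and depend on any earlier writes, and it may expire at any moment without notice. We assume that dependencies are declared in the input and that each write depends on the previous write to the same item. Items have unit size, read costs lie in $[1,\rho]$, and write costs are arbitrary positive numbers.

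Our main result converts any $\alpha$-competitive classical algorithm, used as a black box, into an $(\alpha+O(\log k\rho))$-competitive randomized algorithm for causal caching against an oblivious adversary (Theorems 4 and 5). The bound does not depend on the number of items or versions, or on the shape of the dependency graph. Since paging is a special case, this determines the randomized competitive ratio to be $\Theta(\log k)$ when $\rho\le k^{O(1)}$.

Next, we give a deterministic conversion, based on minimum cuts, with ratio $\alpha+O(\log^2k\rho)$ (Theorem 7). Its guarantee holds even against an offline algorithm that meets the same deadlines but refreshes each item independently. We then show that this freedom saves an offline algorithm at most a factor $O(\log k\rho)$, and sometimes a factor $\Omega(\log k)$ (Theorem 9).

Finally, we examine the assumptions on dependencies. If writes may overwrite one another without a dependency, and any newer version satisfies an expiration, the randomized ratio is $\Omega(\sqrt k)$ (Theorem 10). If there are many clients and a write depends on everything its author has read, it is $\Omega(k)$ (Theorem 11).

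## 2. RELATED WORK

The closest work is [13], from which we take the cost model and the idea of filtering the contents of a simulated classical cache. Its filter is a separate two-state task system for each item, and its analysis adds up per-item optima. Theorem 9 shows that such per-item bounds can be off by a logarithmic factor once there are dependencies. Snoopy caching [20], file allocation [8], and distributed paging [5] also balance reads against writes, but always serve current data.

Causal consistency was defined for shared memory by Ahamad et al. [1] and is provided by stores such as COPS [22]. Bailis et al. [6] argued that dependencies should be declared by the application rather than inferred from its reads. Theorems 4 and 11 separate these two choices exponentially. TxCache [26] serves consistent, slightly stale snapshots, and T-Cache [15] detects inconsistencies using dependency lists. Mao et al. [23] compare updates with invalidations under bounded staleness, treating items independently in a stochastic model.

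An, Cao, and Zhao [4] and An and Cao [3] study consistent caching from a competitive viewpoint. They require each multi-item request to see a consistent state of the database, and [3] also requires that observed writes are not lost. Their results include optimal policies for batches of requests, hardness results, and online policies that use predictions. Our constraint is different: it is an arbitrary dependency order on writes, and it binds all later reads. In dependency-aware caching [12], dependencies restrict which items may be cached together, and there are no versions. We know of no earlier competitive bound for the problem studied here.

Our proofs use several known ideas. Responding to a distribution over offline solutions and then applying the minimax theorem is also the plan of the recent $k$-server bound in [24]. Our potential is a relative of the work function [9], and our choice of threshold is a form of region growing [21]. The graded densities of Section 4.4 resemble those of sparse tables [19]. Section 5 uses the dyadic rule for hitting intervals (see [14]), and Theorem 10 uses a halving adversary of the kind known from online set cover [2]. The word "lease" is borrowed from [17].

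## 3. PRELIMINARIES

The cache holds $k\ge2$ unit-size items and starts empty. Item $i$ has a read cost $c_i\in[1,\rho]$, where $\rho$ is known, and a write cost $c_{\mathtt{write}}(i)>0$. For a set $X$ of items, $c(X)=\sum_{i\in X}c_i$. Logarithms are binary, and throughout
$$h=\lceil\log(2k\rho)\rceil+1 .$$

In each step $t=1,2,\ldots$ one request arrives.

- $\langle i,\mathtt{read}\rangle$ asks for item $i$.
- $\langle w,\mathtt{write}\rangle$ creates a write $w$. It names the items that $w$ updates and some earlier writes on which $w$ depends. In addition, $w$ depends on the previous write of each of its items.
- $\langle w,\mathtt{expire}\rangle$ names an existing write $w$.

We write $u\preceq w$ if $u=w$ or $w$ depends on $u$, directly or transitively. A set of writes is *closed* if it is downward closed under $\preceq$. Once $w$ expires, every $u\preceq w$ is *due*.

An algorithm maintains a *view* $V$, a closed set of existing writes that starts empty and only grows. At the end of each step, $V$ must contain every due write. A cached item is held in the version produced by its writes in $V$. During a step the algorithm may do the following, in any order.

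- It may evict an item for free.
- It may fetch an item $i$ at cost $c_i$.
- It may add a write $w$ to $V$, paying $c_{\mathtt{write}}(i)$ for each cached item $i$ that $w$ updates.

At the end of a step that reads $i$, item $i$ must be cached. The goal is to minimize the total cost. We assume that the origin can supply any version, and we do not charge for learning the requests or for storing metadata. *Unit costs* means that all read and write costs are 1.

A time-to-live is modeled by expiring a write after a delay, and a read that demands a version by an expiration followed by a read. Suppose each write updates one item, declares no dependency, and expires immediately. We then recover the problem of [13], except that an algorithm may evict an item after seeing a write and before paying for it.

An *itemwise* algorithm is a relaxation in which each item has its own view. This is a growing prefix of that item's existing writes, and it must contain those that are due. Costs are as before. Let $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm item}$ be the optimal offline costs of ordinary and of itemwise algorithms. Let $\mathrm{OPT}_{\rm read}$ be the classical optimum on the subsequence of reads. Then
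$$\mathrm{OPT}_{\rm read}\le \mathrm{OPT}_{\rm item}\le \mathrm{OPT}.$$

**DEFINITION 1.** *An online algorithm is $\alpha$-competitive if there is a constant $b$ such that its expected cost on every fixed request sequence is at most $\alpha\cdot\mathrm{OPT}+b$.*

Our conversions preserve $b$, and our lower bounds hold for every $b$.

### 3.1 Caching algorithms

Let $\mathcal A$ be a classical weighted caching algorithm with cache size $k$, and let $\mathrm{cost}_{\mathcal A}$ be its cost on the reads. As usual, we may assume that it fetches only on a miss. Competitive ratios $k$ (deterministic [28]) and $O(\log k)$ (randomized [7]) are achievable. Even for unit costs, the respective lower bounds are $k$ [27] and $\sum_{j\le k}1/j$ [16].

We also simulate Young's deterministic Landlord algorithm on the reads, with cache size $2k$, and call this the *ghost cache*. Starting from empty caches, Landlord with size $K$ pays at most $K/(K-k+1)$ times the optimum with size $k$ [28]. Hence the cost $M$ of the ghost cache satisfies
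$$M\le 2\,\mathrm{OPT}_{\rm read}. \tag{1}$$
A *stay* of item $i$ is a maximal period that $i$ spends in the ghost cache. Each stay contributes $c_i$ to $M$.

### 3.2 Three natural policies

The following policies fail with unit costs, even if all items fit in the cache. Each example can be repeated indefinitely.

(P1) *Apply only the due writes.* Create $m$ writes of one item, then expire them one at a time, with a read after each. The policy pays at least $m$, while one fetch suffices.

(P2) *When a write outside the view expires, apply all writes.* In each round, write $k$ items separately, expire the write of item 1, and read all items. The policy pays $k$ per round instead of 1.

(P3) *Apply the due writes, and go as far as possible without changing further items.* Let $|X|=k/2$, and let $w_j$ update $X$ and one more item $y_j$, for $j\le k/2$. Create all these writes and then expire them in order, reading all items after each. The policy pays $\Omega(k^2)$ instead of $O(k)$.

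## 4. AN ONLINE ALGORITHM

We divide the work between $\mathcal A$, which handles capacity, and a *scheduler*, which chooses the views. We first define the scheduler's objective. We then give a randomized scheduler, make it run in polynomial time, and finally give a deterministic one.

### 4.1 Leases

Let $m_i=\lceil c_i/c_{\mathtt{write}}(i)\rceil$. Every $m_i$-th write of item $i$ is called a *mark* of $i$. As in ski rental [20], we pay for unmarked writes and evict at marks.

Each read of $i$ opens a *lease* on $i$, of weight $c_i$. The lease is closed by the next read of $i$ or by the eviction of $i$ from the ghost cache, whichever is first. A lease opened in step $a$ and closed in step $b$ *covers* steps $a+1,\ldots,b$. A lease that is never closed covers all steps after $a$. Leases depend only on the requests, and each step is covered by at most $2k$ of them.

A *schedule* is a legal sequence of views. It *breaks* a lease on $i$ if a mark of $i$ enters the view in a step covered by the lease. Its *lease cost* is the total weight of the broken leases, each counted once. The same definitions apply to itemwise views.

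**Algorithm 1** Causal caching from $\mathcal A$ and a scheduler

```
1: for each request do
2:    obtain the next view V' from the scheduler
3:    evict every cached item that has a mark in V' \ V
4:    V = V'
5:    if the request is <i, read> then
6:       pass it to A and to the ghost cache
7:       evict every item that either of them evicts
8:       fetch i if it is not cached
```

The cache is always a subset of the cache of $\mathcal A$, so the algorithm is feasible.

**LEMMA 2.** *(a) If the schedule has lease cost $R$, then Algorithm 1 pays at most $\mathrm{cost}_{\mathcal A}+2M+2R$.*

*(b) The views of any ordinary or itemwise algorithm of cost $X$ have lease cost at most $2X+2M$.*

PROOF. (a) A read of $i$ misses only if it misses in $\mathcal A$, or misses in the ghost cache, or closes a broken lease on $i$. So fetches cost at most $\mathrm{cost}_{\mathcal A}+M+R$.

The marks of $i$ divide its other writes into runs, each of total write cost at most $(m_i-1)c_{\mathtt{write}}(i)<c_i$. We pay for a write of $i$ only when $i$ has an unbroken open lease, and never in a step in which a mark of $i$ enters. Fix a stay of $i$. Between payments for two different runs a mark enters, so some lease of the stay becomes broken. The number of runs for which we pay is thus at most one plus the number of broken leases in the stay. Hence writes cost at most $M+R$.

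(b) Fix a stay of $i$. Ignore its last lease, and group the remaining broken leases into consecutive pairs. At most two broken leases of the stay are left out, and over all stays these weigh at most $2M$.

Suppose a pair starts with a lease opened in step $a$ and ends with one closed in step $b$. Both steps read $i$. Two marks of $i$, and hence at least $m_i$ writes of $i$, enter in steps $a+1,\ldots,b$. In these steps the algorithm either keeps $i$ throughout and pays at least $m_ic_{\mathtt{write}}(i)\ge c_i$, or fetches $i$ and pays $c_i$. Different pairs on $i$ give disjoint intervals, so the paired leases weigh at most $2X$. □

Let $R^*$ be the least lease cost of a schedule. Lemma 2(b) and (1) give
$$R^*\le 6\,\mathrm{OPT}. \tag{2}$$

### 4.2 A randomized scheduler

Suppose we knew, for each write, the probability that the offline optimum has already applied it. The writes whose probability is above a threshold form a closed set, so we could apply them all. We will see that for some threshold, this significantly reduces the probability of being behind the optimum on at least half of the lease weight that it breaks. The minimax theorem then removes the need to know the probabilities.

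Let $a(\ell)$ be the step that opens lease $\ell$, and let $c_\ell$ be its weight. We define a polytope $Q_t$ of fractional schedules for the first $t$ steps. A point $z=(q,x)$ has a coordinate $q_s(w)\in[0,1]$ for each $0\le s\le t$ and each write $w$ created by step $t$. It also has a coordinate $x_\ell\in[0,1]$ for each lease opened by step $t$. The constraints are as follows.

- (Q1) $q_s(w)=0$ if $w$ is created after step $s$, and $q_s(w)=1$ if $w$ is due in step $s$.
- (Q2) $q_s(w)$ is nondecreasing in $s$, and $q_s(u)\ge q_s(w)$ whenever $u\preceq w$.
- (Q3) $x_\ell\ge q_s(w)-q_{a(\ell)}(w)$ for each mark $w$ of the item of $\ell$ and each step $s\le t$ covered by $\ell$.

Every schedule gives a point of $Q_t$, in which $q$ indicates the views and $x$ indicates the broken leases. Deleting the new coordinates maps $Q_t$ into $Q_{t-1}$.

A *state* $S$ of the scheduler consists of its view and the set of open leases that it has broken. For an open lease $\ell$, let $n_\ell$ be the first mark of its item outside the view. If no such mark exists yet, we read $q_s(n_\ell)$ as 0. With leases classified as open or closed after step $t$, define
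$$F_t(S,z)=\sum_{\ell\text{ open}}c_\ell\, q_{a(\ell)}(n_\ell)\;-\sum_{\ell\text{ open, broken in }S}c_\ell x_\ell\;-\;2\sum_{\ell\text{ closed}}c_\ell x_\ell .$$
This is linear in $z$. For a distribution $\mu$ over states, put
$$\Psi_t(\mu)=\max_{z\in Q_t}\ \mathrm E_{S\sim\mu}[F_t(S,z)].$$

The scheduler changes its view only on expirations. A *move* enlarges the view to a closed set containing all due writes. Its *cost* is the weight of the leases that it newly breaks.

**LEMMA 3.** *Let step $t$ be an expiration. For every state $S$ and every $z\in Q_t$, there is a move $S\to S'$ of cost at most $2h\,(F_t(S,z)-F_t(S',z))$.*

PROOF. For $0\le j\le h-1$, let $\theta_j=1-j/h$ and $W_j=\{w:q_t(w)\ge\theta_j\}$. By (Q1) and (Q2), $W_j$ is closed and contains all due writes. So adding $W_j$ to the view is a move. Its cost $v_j$ is the weight of the unbroken open leases with $n_\ell\in W_j$.

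Let $n'_\ell$ be the first mark outside the view after this move. If $\ell$ is not newly broken, its contribution to $F_t$ does not increase, because $q_{a(\ell)}(n'_\ell)\le q_{a(\ell)}(n_\ell)$. If $\ell$ is newly broken, its contribution drops by
$$c_\ell\big(q_{a(\ell)}(n_\ell)+x_\ell-q_{a(\ell)}(n'_\ell)\big)\ \ge\ c_\ell\big(q_t(n_\ell)-q_t(n'_\ell)\big)\ \ge\ c_\ell\big(q_t(n_\ell)-\theta_j\big)\ \ge\ 0. \tag{3}$$
The first inequality uses (Q3) and (Q2), and the second uses $n'_\ell\notin W_j$.

If $v_0=0$, take $j=0$. Otherwise,
$$1\le v_0\le v_1\le\dots\le v_{h-1}\le 2k\rho\le2^{h-1},$$
so some $j\ge1$ has $v_j\le2v_{j-1}$. Take this $j$. Each lease counted in $v_{j-1}$ has $q_t(n_\ell)\ge\theta_j+1/h$. By (3), $F_t$ drops by at least $v_{j-1}/h\ge v_j/(2h)$. □

The scheduler keeps track of the distribution $\mu_t$ of its own state after step $t$, which is determined by the requests so far. Suppose step $t$ is an expiration. A *rule* $\pi$ assigns a move $S\to\pi(S)$ to each state in the support of $\mu_{t-1}$. There are finitely many rules. Define
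$$H(\pi,z)=\mathrm E_{S\sim\mu_{t-1}}\Big[\frac{\mathrm{cost}(S\to\pi(S))}{2h}+F_t(\pi(S),z)\Big].$$
The scheduler computes a distribution $p$ over rules that minimizes $\max_{z\in Q_t}\mathrm E_{\pi\sim p}[H(\pi,z)]$. It draws $\pi$ from $p$ and applies it to its actual state.

**THEOREM 4.** *If $\mathcal A$ is $\alpha$-competitive, then Algorithm 1 with this scheduler is $(\alpha+56h+4)$-competitive for causal caching.*

PROOF. Let $r_t$ be the expected weight of the leases newly broken in step $t$, and let $M_t$ be the cost of the ghost cache through step $t$. We claim that
$$\frac{r_t}{2h}+\Psi_t(\mu_t)\le\Psi_{t-1}(\mu_{t-1})+M_t-M_{t-1}. \tag{4}$$
For $z\in Q_t$, let $z^-\in Q_{t-1}$ be its restriction.

Consider a write. The state does not change. The new write may become $n_\ell$ for a lease that had no such mark, but then $q_{a(\ell)}(n_\ell)=0$ by (Q1). Hence $F_t(S,z)=F_{t-1}(S,z^-)$ for all $S$ and $z$, and (4) follows.

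Consider a read of $i$, and fix a state and a point $z\in Q_t$. Suppose first that $i$ has an open lease $\ell$. Before the step, $\ell$ contributes at least $c_i(q_{a(\ell)}(n_\ell)-x_\ell)$. Afterwards, $\ell$ and the new lease together contribute $c_i(q_t(n_\ell)-2x_\ell)$, which is no larger by (Q3). If $i$ has no open lease, then the ghost cache misses, and the new lease contributes at most $c_i=M_t-M_{t-1}$. The contribution of a lease closed by a ghost eviction goes from at least $-c_\ell x_\ell$ to $-2c_\ell x_\ell$. Again (4) follows.

Consider an expiration. No lease is opened or closed, so $F_t(S,z)=F_{t-1}(S,z^-)$. Applying Lemma 3 to each state shows that for every $z\in Q_t$ some rule $\pi$ satisfies
$$H(\pi,z)\le \mathrm E_{S\sim\mu_{t-1}}[F_t(S,z)]\le\Psi_{t-1}(\mu_{t-1}). \tag{5}$$
Since $H$ is affine in $z$ and $Q_t$ is a nonempty polytope, the minimax theorem gives
$$\frac{r_t}{2h}+\Psi_t(\mu_t)=\min_p\max_z\mathrm E_{\pi\sim p}[H(\pi,z)]=\max_z\min_\pi H(\pi,z)\le\Psi_{t-1}(\mu_{t-1}).$$
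This proves (4).

The potential starts at 0. At the end it is at least $-2R^*$, as we see by taking $z$ to be an optimal schedule. Summing (4) and using (1) and (2), the lease cost $R$ satisfies
$$\mathrm E[R]\le2h(M+2R^*)\le28h\cdot\mathrm{OPT}.$$
The theorem follows from Lemma 2(a), (1), and $\mathrm{OPT}_{\rm read}\le\mathrm{OPT}$. □

### 4.3 A polynomial-time version

The scheduler above may handle exponentially many states and rules. We reduce the first by sampling and the second by the ellipsoid method, in the manner of [10].

**THEOREM 5.** *For rational costs, the ratio $\alpha+O(\log k\rho)$ is achieved by an algorithm whose time per request, apart from calls to $\mathcal A$, is polynomial in the size of the input so far.*

PROOF. Replace $\mu_t$ by the uniform distribution on a list of $N_t$ states, where $N_t$ is the least power of two with $N_t\ge36t^8$. At the start of a step, lengthen the list if necessary by copying all entries equally often. The actual state is a uniformly random entry, and it passes to a uniformly random copy when entries are copied. These choices are independent of the evolution of the list. So the expected cost of a step is the expected average cost of the entries. Reads and writes are analyzed as before.

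At an expiration, let $\varepsilon=M_t/t^2$. If $M_t=0$ there are no leases, and every entry just applies the due writes. Otherwise, let rules assign moves to list entries, and consider the system
$$z\in Q_t,\qquad H(\pi,z)\ge\Psi_{t-1}(\mu_{t-1})+\varepsilon\quad\text{for all rules }\pi .$$
The right-hand side is computed by a linear program of polynomial size. By (5) the system is infeasible, and the proof of Lemma 3 finds a violated constraint for any $z\in Q_t$ in polynomial time. All constraints have polynomial encoding length. The ellipsoid method [18] therefore finds polynomially many rules for which the system is already infeasible. Solving the minimax problem over these rules is a linear program of polynomial size. It gives a distribution $p$ of value at most $\Psi_{t-1}(\mu_{t-1})+\varepsilon$.

Each entry now draws its own rule from $p$, independently, and makes the move prescribed for it. The linear function $F_t(S,\cdot)$ has at most $3t^2$ coefficients, each of magnitude at most $2M_t$. The average of each coefficient over the list deviates from its mean by at most $2M_t/\sqrt{N_t}$ in expectation. Since $Q_t$ lies in the unit cube, sampling raises the expected potential by at most $6t^2M_t/\sqrt{N_t}\le\varepsilon$.

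Thus (4) holds in expectation with an extra term $2M_t/t^2$. These terms sum to at most $4M$, so $\mathrm E[R]\le2h(5M+2R^*)=O(h)\cdot\mathrm{OPT}$. □

### 4.4 A deterministic version

Without randomization we use a more concrete lower bound on the optimum. A read of $i$ creates a *token* for $i$, of weight $c_i$, unless $i$ already holds one. The token is destroyed when the ghost cache evicts $i$, or when a mark of $i$ that was created after the token becomes due. Let $T$ be the total weight of all tokens created.

**LEMMA 6.** *We have $T\le8\,\mathrm{OPT}_{\rm item}$. In any schedule, the leases broken while their item holds no token weigh at most $T$.*

PROOF. The last tokens of the stays weigh $M$ in total. During the life of any other token, a mark of its item is created and becomes due. So every itemwise schedule breaks a lease on that item that was opened during this life, and different tokens give different leases. By Lemma 2(b) and (1), $T\le M+2\,\mathrm{OPT}_{\rm item}+2M\le8\,\mathrm{OPT}_{\rm item}$.

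An item holds a token whenever a lease on it is opened. Hence a lease broken without a token can be charged to the token destroyed during that lease. □

Let $U$ be the set of items that currently hold tokens, so $|U|\le2k$. For a write $w$, define
$$P(w)=\{j\in U:\ \text{some mark }u\preceq w\text{ of }j\text{ was created after the token of }j\}.$$
These are the tokens that must be destroyed for $w$ to become due. In particular, due writes have $P(w)=\emptyset$. Also, $u\preceq w$ implies $P(u)\subseteq P(w)$.

For $i\in U$, let $n_i$ be its first mark outside the view, and set $N(i)=P(n_i)$. If $n_i$ does not exist, let $N(i)$ be the union of $\{i\}$ and the sets $P(w)$ over all marks $w$ of $i$. The set $N(i)$ can only grow when the view grows. The same is true when a write is created, since a new mark $w$ of $i$ has $i\in P(w)$ and depends on all earlier marks of $i$.

For $B\subseteq U$, let $X(B)=\{i\in U:N(i)\subseteq B\}$. For $0\le j\le h$, put
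$$\gamma_j=1+\frac jh,\qquad D_j=\max_{B\subseteq U}\big[c(X(B))-\gamma_j\,c(B)\big]\ \ge 0 .$$
A large $D_j$ means that destroying a few tokens could force many refreshes. Computing $D_j$ and a maximizer is a maximum-weight closure problem, which reduces to one minimum cut [25].

**Algorithm 2** Deterministic scheduler, on an expiration

```
1: destroy the tokens that this expiration destroys
2: if N(i) is empty for some i in U then
3:    fix j in {1,...,h} with D_{j-1} <= 2 D_j
4:    while D_j > 0 do
5:       let B attain the maximum in D_j
6:       add to V every write w with P(w) contained in B
7: add to V all due writes
```

**THEOREM 7.** *Algorithm 2 runs in polynomial time, and with it Algorithm 1 pays at most $\mathrm{cost}_{\mathcal A}+O(h^2)\cdot\mathrm{OPT}_{\rm item}$. In particular, if $\mathcal A$ is $\alpha$-competitive, it is $(\alpha+O(\log^2k\rho))$-competitive.*

PROOF. If some $N(i)$ is empty, then $B=\emptyset$ shows that $D_h\ge1$. Since $D_0\le2k\rho\le 2^h$, the index in line 3 exists. The set added in line 6 is closed. In each iteration $c(X(B))>c(B)$, so there is an item $i\in X(B)\setminus B$. For this item $i\notin N(i)$, so $n_i$ exists and enters the view. Hence there are at most as many iterations as writes.

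When line 7 is reached, no $N(i)$ is empty, so no $n_i$ is due. That line therefore breaks no lease on an item of $U$.

We use the potential $\Phi=\sum_{j=1}^hD_j$, which starts at 0. It does not increase when a write is created or the view grows. Creating a token for $i$ changes no other set $N(\cdot)$, so it raises each $D_j$ by at most $c_i$. When the token of $i$ is destroyed, the new $X(B)$ is contained in the old $X(B\cup\{i\})$, so each $D_j$ rises by at most $\gamma_jc_i\le2c_i$. The total increase of $\Phi$ is thus at most $3hT$.

Now consider one execution of the loop. Let $B_1,\ldots,B_m$ be the chosen sets, and let $X_r$ be $X(B_r)$ at the moment when $B_r$ is chosen. Put $Y=\bigcup_rB_r$ and $Z=\bigcup_rX_r$. If a mark of $i\in U$ enters in iteration $r$, then $i\in X_r$. So the leases broken on items of $U$ weigh at most $c(Z)$. We claim that
$$c(Z)\ge\gamma_j\,c(Y). \tag{6}$$

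Fix $r$, and let $Y'=\bigcup_{s>r}B_s$ and $Z'=\bigcup_{s>r}X_s$. Because the sets $N(i)$ only grow, every $i\in X_r\cap Z'$ has $N(i)\subseteq B_r\cap Y'$ when $B_r$ is chosen. Comparing the maximizer $B_r$ with $B_r\cap Y'$ gives
$$c(X_r)-\gamma_jc(B_r)\ \ge\ c(X_r\cap Z')-\gamma_jc(B_r\cap Y').$$
That is, $c(X_r\setminus Z')\ge\gamma_jc(B_r\setminus Y')$. Summing over $r$ proves (6).

Before the loop we had $Z\subseteq X(Y)$, again because the sets $N(i)$ only grow. By (6), the values before the loop satisfy
$$2D_j\ge D_{j-1}\ge c(Z)-\gamma_{j-1}c(Y)\ge c(Z)\Big(1-\frac{\gamma_{j-1}}{\gamma_j}\Big)\ge\frac{c(Z)}{2h}.$$
The loop reduces $D_j$ to 0 and increases no other term of $\Phi$. So $c(Z)$ is at most $4h$ times the decrease of $\Phi$.

The leases broken on items with tokens therefore weigh at most $12h^2T$ in total. By Lemma 6, $R\le8(12h^2+1)\,\mathrm{OPT}_{\rm item}$, and Lemma 2(a) completes the proof. □

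Sequences that consist only of reads are instances of classical caching, so the lower bounds of Section 3.1 apply.

**COROLLARY 8.** *If $\rho\le k^{O(1)}$, the optimal randomized competitive ratio of causal caching is $\Theta(\log k)$, and the optimal deterministic ratio lies between $k$ and $k+O(\log^2k)$.*

## 5. THE OFFLINE COST OF CONSISTENCY

An itemwise algorithm meets the same deadlines as an ordinary one, but it may expose a write that is not yet due without its dependencies. The ratio $\mathrm{OPT}/\mathrm{OPT}_{\rm item}$ therefore measures the cost of consistency itself, with no uncertainty about the future.

**THEOREM 9.** *On every request sequence, $\mathrm{OPT}\le O(\log k\rho)\cdot\mathrm{OPT}_{\rm item}$. There are unit-cost sequences with $\mathrm{OPT}\ge\frac1{16}\lfloor\log k\rfloor\cdot\mathrm{OPT}_{\rm item}>0$.*

PROOF. Call a step an *event* if a token is created or destroyed in it, and number the events $1,\ldots,E$. Since weights are at least 1, $E\le2T$. The *window* of a write that eventually becomes due runs from the step that creates it to the step that makes it due. If the window contains events, apply the write at the unique one whose number is divisible by the highest power of two. Otherwise apply it at the end of the window. Writes that never become due are never applied.

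We check that the views are closed. If $u\preceq w$, each endpoint of the window of $u$ is no later than the corresponding endpoint for $w$. Suppose $w$ were applied strictly before $u$. Then both application times would lie in both windows. Since $w$ is applied before the end of its window, it is applied at an event, and hence so is $u$. Each of the two event numbers would then be divisible by a higher power of two than the other, which is impossible.

Consider a token of $i$ that lives from step $b$ to step $e$, where $e$ is the last step if the token is never destroyed. Let $m$ be the number of events in $[b,e]$. Let $w$ be a mark of $i$ applied in $(b,e]$. If $w$ was created before $b$, its window contains the event $b$. Otherwise the token is destroyed no later than $w$ becomes due, so $e$ is an event and lies in the window.

Let $p$ be the number of this event, $b$ or $e$. Then $w$ is applied at an event $j$ with $|j-p|<m$, and $j$ is divisible by a higher power of two than every other integer from $p$ to $j$. List the integers with this property on one side of $p$, starting from $p$. The $s$-th is divisible by $2^{s-1}$, so the next is at distance at least $2^{s-1}$ from it. Each side thus has at most $\log m+2$ candidates, and at most $4\log m+8$ leases on $i$ are broken in $(b,e]$.

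Each event lies in the lives of at most $2k+1$ tokens. So the average of $m$ over the tokens, weighted by their weights, is at most $(2k+1)\rho E/T\le(4k+2)\rho$. By concavity of the logarithm and Lemma 6, the lease cost is $O(T\log k\rho)=O(\log k\rho)\cdot\mathrm{OPT}_{\rm item}$. Lemma 2(a), with an optimal offline $\mathcal A$, gives the upper bound.

For the lower bound, take items $1,\ldots,k$. For each pair $p<p'$ whose difference is a power of two, there is a write $(p,p')$ that updates both items and declares no dependencies. There are at least $\frac k2\lfloor\log k\rfloor$ such writes. Round $p=1,\ldots,k$ expires all writes $(\cdot,p)$, then creates the writes $(p,p')$ in increasing order of $p'$, and then reads all items. A write depends only on writes whose second coordinate is no larger, so $(p,p')$ becomes due exactly in round $p'$.

An itemwise algorithm can evict item $p$ at the start of round $p$, apply all writes of $p$ during that round, and fetch it again. Hence $\mathrm{OPT}_{\rm item}\le2k$.

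An ordinary algorithm applies $(p,p+2^a)$ to both items in one round $\tau\in[p,p+2^a]$. One of the two items, say $i$, has $2^{a-1}\le|\tau-i|\le2^a$. Assign the write to the pair $(i,\tau)$. The sign of $\tau-i$ determines which endpoint $i$ is, and at most two values of $a$ are possible. So each pair receives at most two writes. For each pair that receives one, the algorithm pays for a write hit or a fetch of $i$ in round $\tau$ or $\tau+1$. Each payment is counted at most twice, so $\mathrm{OPT}\ge\frac k8\lfloor\log k\rfloor$. □

## 6. LOWER BOUNDS FOR TWO VARIANTS

We now relax, in turn, the two assumptions on dependencies. Both bounds use unit costs. Each proof gives a random input that can be repeated independently any number of times, so by Yao's principle [9] it suffices to consider deterministic algorithms.

### 6.1 Blind overwrites

In the *overwrite variant*, a write depends only on the writes that it declares. The version of an item is its most recently created write in the view, and changing the version of a cached item costs 1. Each write updates one item. When $w$ expires, the view must contain $w$ or a later write of the same item.

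**THEOREM 10.** *Every randomized algorithm for the overwrite variant has competitive ratio $\Omega(\sqrt k)$.*

PROOF. Let $r=\lfloor\sqrt{k-1}/8\rfloor$, which we may assume is positive. We use an item $x$ and a set $Y$ of $64r^2$ other items, so all items fit in the cache.

For each $s\in\{0,1\}^r$, form $B_s\subseteq Y$ from $r$ independent uniform draws. For $m\le r$ fixed distinct strings, the probability that at least half of their $mr$ draws repeat an earlier draw is at most $2^{mr}64^{-mr/2}=4^{-mr}$. There are at most $2^{mr}$ choices of strings, and $\sum_{m=1}^r2^{-mr}<1$. So we can fix the sets so that any $m\le r$ of them cover at least $mr/2$ items.

A phase draws a uniform string $s$ and creates one write for each item of $Y$. Then come stages $j=1,\ldots,r$. In stage $j$ we go through the strings $s'$ that agree with $s$ in the first $j-1$ bits, in lexicographic order. For each we create a write of $x$ that depends on this phase's writes to $B_{s'}$. The first write of the stage then expires, and $x$ is read. The phase ends by reading all of $Y$.

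An offline algorithm keeps all items and applies the write for $s$ in each stage. After the initial fetches it pays at most $2r$ per phase.

An online algorithm must apply a write of stage $j$, say the one for $s_j$, before learning bit $j$ of $s$. With probability $1/2$, the first disagreement between $s_j$ and $s$ is in bit $j$. The strings for which this happens are distinct, and their expected number is $r/2$. So in expectation at least $r^2/4$ items of $Y$ change version before the final reads. Each costs a write hit or a fetch, and the ratio is at least $r/8$. □

### 6.2 Inferred dependencies

When dependencies are declared, clients with separate caches face independent problems, and Theorem 4 applies to each. In the *inferred variant*, each client has its own view and its own cache of size $k$, and each request belongs to one client. A write additionally depends on all writes that its author has previously issued or read. The objective is the total cost. A client that reads ahead now passes the consequences on to others.

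**THEOREM 11.** *With $2k^2+k$ clients, every randomized algorithm for the inferred variant has competitive ratio $\Omega(k)$.*

PROOF. There are $k$ listeners, $k^2$ writers, and $k^2$ relays. An epoch uses new disjoint sets $Y_1,\ldots,Y_k$ of $k-1$ items each. It has $k^2$ trials, each with its own writer and relay and two new items $x$ and $y$. A trial proceeds as follows.

1. The writer creates writes $w_1,\ldots,w_{k+1}$ of $x$, where $w_{j+1}$ also updates all of $Y_j$.
2. A number $a\in\{1,\ldots,k\}$ is drawn uniformly. For $j=1,\ldots,a$, write $w_j$ expires at the relay, which then reads $x$.
3. The relay writes $y$. This write expires at listener $a$, which then reads $y$ and all of $Y_a$.

Offline, the relay goes directly to $w_a$ and fetches $x$ once. Among the sets of this epoch, the writes $u\preceq w_a$ update only $Y_1,\ldots,Y_{a-1}$. So listener $a$ never has to change $Y_a$, and after fetching that set once it pays only for $y$. An epoch costs at most $k(k-1)+2k^2\le3k^2$.

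Fix an online algorithm and the history before a trial. Let $J$ be the set of $j\le k$ such that the relay's $j$-th read, if it occurs, returns exactly $w_j$. This set does not depend on $a$. If $a\notin J$, the write of $y$ depends on $w_{a+1}$, and listener $a$ pays at least $k-1$ for $Y_a$. So if $|J|\le k/2$, the expected cost of the trial is at least $(k-1)/2$.

Otherwise, note that for every $j\in J$ with $j<a$, the relay must change its version of $x$ before its next read. Its expected cost is at least
$$\sum_{j\in J}\frac{k-j}{k}\ge\frac{|J|(|J|-1)}{2k}\ge\frac{k-2}{8}.$$
In either case a trial costs $\Omega(k)$ in expectation, so an epoch costs $\Omega(k^3)$. □

## 7. CONCLUSIONS

We have brought causal consistency and expirations into the competitive theory of read-write caching. With declared dependencies, ordered writes to each item, and polynomially bounded read costs, they leave the randomized competitive ratio at $\Theta(\log k)$, and any classical eviction policy can be kept as a black box. In the two variants of Section 6, the ratio is polynomial in $k$.

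Several questions remain. The lower bounds in Corollary 8 come from capacity alone. Theorem 9 shows that a logarithmic overhead is necessary against the itemwise optimum, but we do not know whether $\alpha+O(1)$ is possible against $\mathrm{OPT}$, or whether the dependence on $\rho$ can be removed. Our schedulers also inspect the whole dependency graph, and the polynomial in Theorem 5 is large. A scheduler with bounded metadata, and an evaluation on real traces, would be natural next steps.

## 8. REFERENCES

[1] M. Ahamad, G. Neiger, J. E. Burns, P. Kohli, and P. W. Hutto. Causal memory: Definitions, implementation, and programming. *Distributed Computing*, 9(1), 1995.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SICOMP*, 39(2), 2009.

[3] S. An and Y. Cao. Making cache monotonic and consistent. *PVLDB*, 16(4), 2022.

[4] S. An, Y. Cao, and W. Zhao. Competitive consistent caching for transactions. In *ICDE*, 2022.

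[5] B. Awerbuch, Y. Bartal, and A. Fiat. Distributed paging for general networks. *J. Algorithms*, 28(1), 1998.

[6] P. Bailis, A. Fekete, A. Ghodsi, J. M. Hellerstein, and I. Stoica. The potential dangers of causal consistency and an explicit solution. In *SoCC*, 2012.

[7] N. Bansal, N. Buchbinder, and J. Naor. A primal-dual randomized algorithm for weighted paging. *JACM*, 59(4), 2012.

[8] Y. Bartal, A. Fiat, and Y. Rabani. Competitive algorithms for distributed data management. *JCSS*, 51(3), 1995.

[9] A. Borodin and R. El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.

[10] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3), 2002.

[11] B. F. Cooper et al. PNUTS: Yahoo!'s hosted data serving platform. *PVLDB*, 1(2), 2008.

[12] J. Dallot, A. Jafari Fesharaki, M. Pacut, and S. Schmid. Dependency-aware online caching. arXiv:2401.17146, 2024.

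[13] A. Dasgupta, R. Kumar, and T. Sarlós. Caching with dual costs. In *WWW Companion*, 2017.

[14] G. Even and S. Smorodinsky. Hitting sets online and unique-max coloring. *Discrete Applied Mathematics*, 178, 2014.

[15] I. Eyal, K. Birman, and R. van Renesse. Cache serializability: Reducing inconsistency in edge transactions. In *ICDCS*, 2015.

[16] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young. Competitive paging algorithms. *J. Algorithms*, 12(4), 1991.

[17] C. G. Gray and D. R. Cheriton. Leases: An efficient fault-tolerant mechanism for distributed file cache consistency. In *SOSP*, 1989.

[18] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] A. Itai, A. G. Konheim, and M. Rodeh. A sparse table implementation of priority queues. In *ICALP*, 1981.

[20] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator. Competitive snoopy caching. *Algorithmica*, 3, 1988.

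[21] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*, 46(6), 1999.

[22] W. Lloyd, M. J. Freedman, M. Kaminsky, and D. G. Andersen. Don't settle for eventual: Scalable causal consistency for wide-area storage with COPS. In *SOSP*, 2011.

[23] Z. Mao, R. Iyer, S. Shenker, and I. Stoica. Revisiting cache freshness for emerging real-time applications. In *HotNets*, 2024.

[24] OpenAI. Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint, github.com/openai/math, 2026.

[25] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11), 1976.

[26] D. R. K. Ports, A. T. Clements, I. Zhang, S. Madden, and B. Liskov. Transactional consistency and automatic management in an application data cache. In *OSDI*, 2010.

[27] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *CACM*, 28(2), 1985.

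[28] N. E. Young. On-line file caching. *Algorithmica*, 33(3), 2002.
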